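\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pa}{\mathbb P_{\rm ann}}
\newcommand{\Pp}{\mathbb P_{\rm pl}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{Ergodicity Breaking and the Number of Blocks\\ of a Quantum Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isolated quantum spin glass is expected to be ergodic above a dynamical temperature, and below it to split into exponentially many nearly decoupled blocks. We prove this for the Gibbs state of the quantum $p$-spherical model, for every $p\ge3$ and at fixed mass, in the regime where the annealed approximation is valid. The phase is decided by an effective inverse temperature $b$, computed from a maximizer of the annealed action and compared with the classical dynamical and static thresholds $b_d<b_s$. For $b<b_d$ the spin autocorrelation decays in time average. For $b_d<b<b_s$ the Gibbs state is close in trace norm to a mixture of distinguishable states. Each has a sharp time-averaged magnetization and is stationary under the unitary dynamics for a time exponential in system size. The least number of such components grows at a rate equal to the Thouless--Anderson--Palmer complexity. The mass is arbitrary. If several maximizers coexist, we require them to lie in the same phase, and we obtain upper and lower bounds on the rate. We prove uniqueness in an explicit region, and for large fixed mass we obtain a single sharp dynamical temperature. We do not derive the ramp of the spectral form factor.
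\end{abstract}

\tableofcontents

\section{Introduction}

A closed quantum system can fail to thermalize without having any exact conservation law besides energy. Spin glasses are the standard example. Winer, Barney, Baldwin, Galitski and Swingle \cite{W} computed the spectral form factor of the quantum $p$-spherical model by a saddle-point method. They found a ramp multiplied by the number of solutions of the Thouless--Anderson--Palmer (TAP) equations. Their interpretation is that the Hamiltonian acts as one ergodic block at high energy and as exponentially many at low energy. The number of blocks jumps at the transition and then decreases.

This picture leaves three mathematical questions. Does the unitary dynamics really have a sharp transition? Do TAP states correspond to nearly orthogonal, long-lived quantum states that together make up the thermal state? Is the number of blocks a property of the dynamics, independent of how one chooses to construct them? In this paper we answer all three for thermal equilibrium, in the annealed regime considered in Ref.~\cite{W}. No semiclassical limit is taken.

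The rest of the introduction reviews the model and earlier work and states the results. Sec.~\ref{sec:path} analyzes the thermal path integral. Sec.~\ref{sec:erg} locates the transition and treats the ergodic phase, and Sec.~\ref{sec:blocks} constructs and counts the blocks. Sec.~\ref{sec:end} lists what remains open. Three self-contained arguments are given in appendices.

\subsection{Review of the model}

Fix $p\ge3$ and a mass $\mu>0$. For vectors in $\R^N$ write $(\sigma,\sigma')=\sigma\cdot\sigma'/N$ and $\|\sigma\|^2=(\sigma,\sigma)$, and let $S=\{\|\sigma\|=1\}$. The Hamiltonian on $L^2(S)$ is
\begin{equation}
H=-\frac{\Delta}{2\mu}+V,\qquad V(\sigma)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\cdots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\end{equation}
where $\Delta$ is the Laplace--Beltrami operator and the $g$'s are independent standard Gaussians. This is the model of Ref.~\cite{W} with $J^2=p$. Put $Z=\Tr e^{-\beta H}$, $\Gamma=e^{-\beta H}/Z$, $\sigma_i(t)=e^{iHt}\sigma_ie^{-iHt}$ and
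\begin{equation}
C_N(t)=\frac1N\sum_i\Tr\Gamma\sigma_i(t)\sigma_i,\qquad \bar\sigma_T=\frac1T\int_0^T\sigma(t)\,dt .
\end{equation}
For a state $\Gamma'$ and $m\in\R^N$, let $D_T(\Gamma',m)=N^{-1}\sum_i\Tr\Gamma'(\bar\sigma_{T,i}-m_i)^2$. We regard $\Gamma'$ as ergodic when this is small for some $m$, so that the time-averaged spin has a sharp value. The \emph{number of ergodic components} $\cN_N(T,\epsilon)$ is the least number of terms in a convex decomposition into states,
\begin{equation}\label{eq:count}
\Gamma=\sum_jw_j\Gamma_j,\qquad\text{with}\qquad\sum_jw_j\min_mD_T(\Gamma_j,m)\le\epsilon .
\end{equation}
This definition makes no reference to an energy landscape.

The answers involve functions from the classical model. Let
\begin{equation}
s_d=\frac{p-2}{p-1},\qquad b_d^{-2}=p\,s_d^{p-2}(1-s_d),\qquad b_s^2=\inf_{0<s<1}\frac{-\log(1-s)-s}{s^p}.
\end{equation}
Then $b_d<b_s$ are the classical dynamical and static inverse temperatures. For $b\ge b_d$, let $s=s(b)\ge s_d$ be the largest root of $pb^2s^{p-2}(1-s)=1$, and set
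\begin{equation}\label{eq:Sigma}
E(b)=\frac{s+p(1-s)}{\sqrt{p(1-s)}},\qquad \Sigma(b)=-\frac12\Big[\log(1-s)+s+\frac{s^2}{p(1-s)}\Big].
\end{equation}
The function $E$ is increasing. The function $\Sigma$ is decreasing, with $\Sigma(b_d)=\frac12\log(p-1)-\frac{p-2}p>0$ and $\Sigma(b_s)=0$. The expected number of critical points with $V\approx-NE(b)$ is $e^{N\Sigma(b)+o(N)}$ \cite{ABC}. Thus $\Sigma(b)$ is the complexity of Ref.~\cite{W}, evaluated at $\mathcal E=-E(b)/\sqrt p$.

\subsection{Review of earlier work}

The large-$N$ equations, the phase diagram and the TAP equations of the quantum model were derived non-rigorously in Refs.~\cite{CL,CGS,BC}. In particular, Ref.~\cite{CGS} observed that a rescaling reduces the order-parameter equations to classical ones, and that saddle points can coexist at strong quantum fluctuations. The classical dynamical transition goes back to Ref.~\cite{CHS}. For classical mode-coupling equations, the plateau is known to be the largest fixed point \cite{GS}; see also Ref.~\cite{Fr}. Theorem~\ref{thm:saddle} below gives a quantum version of this fact.

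For the classical Gibbs measure, decompositions into bands around local minima were proved at low temperature by Subag \cite{Su1}. Shattering was proved in parts of the replica-symmetric phase by Ben Arous and Jagannath \cite{BJ} and by El Alaoui, Montanari and Sellke \cite{EMS}. Kim \cite{Kim} studied the high-temperature side. We borrow the weighted Kac--Rice formula from Refs.~\cite{Su1,BJ,Kim}, planting from Ref.~\cite{EMS}, and the use of many orthogonal replicas from Ref.~\cite{Su2}.

Rigorous quantum results include low-energy localization in the quantum random energy model \cite{MW}, and localization and glass order in error-correcting codes \cite{YNL,PRBK}. These treat energies at which the wells are separated by energy barriers. They do not locate a dynamical transition, near which the barriers are entropic and become arbitrarily small. We know of no earlier proof of such a transition, or of the number of blocks, in a quantum spin glass.

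\subsection{Summary of results}

Consider continuous positive semidefinite kernels $Q(\tau,\tau')$ on the circle of length $\beta$, and let $\gamma_Q$ be the centered Gaussian law with covariance $Q$. Let $Q_0=(-\mu\partial_\tau^2+z_0)^{-1}$, with $z_0>0$ chosen so that $Q_0(\tau,\tau)=1$. The annealed action is
\begin{equation}
\mathcal A(Q)=\frac12\iint Q^p-\mathrm{KL}(\gamma_Q\,|\,\gamma_{Q_0}),\qquad Q(\tau,\tau)\equiv1,
\end{equation}
where KL is relative entropy. Its maximizers form a nonempty compact set $\cM$ (Proposition~\ref{prop:ldp}). Define
\begin{equation}
\rho(Q)=\beta^{-2}\iint Q,\qquad b(Q)=\beta\rho(Q)^{p/2},\qquad b_-=\min_{\cM}b,\qquad b_+=\max_{\cM}b .
\end{equation}
We write $\omega_n=2\pi n/\beta$ and $\hat G_n=\int_0^\beta e^{i\omega_n\tau}G(\tau)d\tau$. All limits $N\to\infty$ are at fixed $p,\beta,\mu$.

\begin{theorem}[Saddle points]\label{thm:saddle}
For all $\beta,\mu>0$, every maximizer has the form $G(\tau-\tau')$, where $G(\tau)=\int e^{-\omega\tau}\nu_G(d\omega)$ on $[0,\beta]$ for a probability measure $\nu_G$. For some $z\in\R$ it solves
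\begin{equation}\label{eq:SD}
1/\hat G_n=\mu\omega_n^2+z-p\,(\widehat{G^{p-1}})_n .
\end{equation}
Let $C_G(t)=\int e^{-i\omega t}\nu_G(d\omega)$. If $b(G)<b_d$, then $T^{-1}\int_0^T|C_G|^2dt\to0$ as $T\to\infty$. If $b(G)\ge b_d$, then $C_G(t)\to q(G):=\rho(G)\,s(b(G))$ as $t\to\infty$.
\end{theorem}

\begin{theorem}[Dynamics and the ergodic phase]\label{thm:erg}
Suppose $b_+<b_s$. Then $N^{-1}\log(Z/\E Z)\to0$ in probability. On each bounded time interval, the uniform distance from $C_N$ to the convex hull of $\{C_G:G\in\cM\}$ tends to zero in probability.

If $b_+<b_d$, then for each $\epsilon>0$ there is a $T_0$ such that, with probability tending to one, $\cN_N(T,\epsilon)=1$ for all $T\ge T_0$.
\end{theorem}

Conversely, the annealed approximation fails when $b_->b_s$ (Sec.~\ref{sec:exist}). Up to boundary and coexistence points, $b_+<b_s$ is therefore exactly the regime in which it holds. The next theorem is our main result.

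\begin{theorem}[Blocks]\label{thm:blocks}
Suppose $b_d<b_-\le b_+<b_s$. For every sufficiently small $\epsilon>0$ and every $\zeta>0$ there are $c,T_0>0$ for which the following holds with probability tending to one. There is a set $\cU$ of local minima $u$ of $V$, with $V(u)=-NE(b_u)$ and $b_u\in[b_--\zeta,b_++\zeta]$, and there are states $\Gamma_u$ and weights $w_u>0$, such that:
\begin{enumerate}
\item[(i)] $\|\Gamma-\sum_uw_u\Gamma_u\|_1\le\epsilon$, and a single measurement identifies $u$ in each $\Gamma_u$ with error probability at most $\epsilon$;
\item[(ii)] $\|e^{-iHt}\Gamma_ue^{iHt}-\Gamma_u\|_1\le e^{-cN}$ for $|t|\le e^{cN}$;
\item[(iii)] $D_T(\Gamma_u,\sqrt{q_u}\,u)\le\epsilon$ for $T_0\le T\le e^{cN}$, where $q_u=(b_u/\beta)^{2/p}s(b_u)$;
\item[(iv)] $|\cU|\le e^{N(\Sigma(b_-)+\zeta)}$, and $w_u\le e^{-N(\Sigma(b_+)-\zeta)}$ for every $u$;
\item[(v)] for $T_0\le T\le e^{cN}$,
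\[
\Sigma(b_+)-2\zeta\le N^{-1}\log\cN_N(T,\epsilon)\le\Sigma(b_-)+\zeta .
\]
\end{enumerate}
\end{theorem}

When $b_-=b_+$, the exponent in (v) is exactly the TAP complexity. The following makes the hypotheses explicit.

\begin{proposition}\label{prop:unique}
Every maximizer satisfies $1-\beta/(12\mu)\le\rho<1$. In particular $b_+<\beta$, so $\beta\le b_d$ lies in the ergodic phase at every mass. The maximizer is unique if $\beta^2\sqrt{p(p-1)}\le22\mu$. For $\mu\ge\mu_0(p)$, the function $b(\beta)$ is continuous and strictly increasing on $(0,2b_s]$, and it equals $b_d$ and $b_s$ at points $\beta_d(\mu)<\beta_s(\mu)$.
\end{proposition}

Thus, for $\mu\ge\mu_0(p)$, the exponent of $\cN_N$ is zero for $\beta<\beta_d(\mu)$, jumps to $\Sigma(b_d)$ there, and decreases to zero as $\beta\uparrow\beta_s(\mu)$.

\section{The thermal path integral}\label{sec:path}

We call an event \emph{exponentially likely} if its probability is at least $1-e^{-cN}$ for large $N$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

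\subsection{Loops and the planted model}

Let $\cW$ be the measure on Brownian loops of duration $\beta$ on $S$, with generator $\Delta/2\mu$. The Feynman--Kac formula gives
\[
Z=\int e^{-U(x)}\cW(dx),\qquad U(x)=\int_0^\beta V(x(\tau))\,d\tau .
\]
We write $\langle\cdot\rangle$ for the corresponding Gibbs average over loops. A loop has kernel $Q_x(\tau,\tau')=(x(\tau),x(\tau'))$ and centroid $y=\beta^{-1}\int x$, so that $\|y\|^2=\rho(Q_x)$.

The annealed law is $\Pa(dx)\propto\exp(\frac N2\iint Q_x^p)\,\cW(dx)$. The planted law $\Pp$ of the pair $(V,x)$ is obtained by weighting the disorder law times $\cW$ by $e^{-U(x)}/\E Z$. Under $\Pp$, the loop has law $\Pa$ and
\begin{equation}\label{eq:plant}
V(\sigma)=V'(\sigma)-N\int_0^\beta(x(\tau),\sigma)^p\,d\tau,
\end{equation}
where $V'$ is an unplanted copy of the potential, independent of $x$. Given $V$, the loop has law $\langle\cdot\rangle$.

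\begin{proposition}\label{prop:ldp}
Under $\Pa$, the kernel $Q_x$ obeys a large deviation principle in the uniform norm, with speed $N$ and good rate function $\max\mathcal A-\mathcal A$. Hence $\cM$ is nonempty and compact, and $Q_x$ is exponentially likely to lie in any given neighborhood of $\cM$.
\end{proposition}

The proof is in App.~\ref{app:ldp}.

\subsection{Saddle points}

In App.~\ref{app:tti} we show that each maximizer is translation invariant and has the spectral representation stated in Theorem~\ref{thm:saddle}. In particular $0<G\le1$. For such kernels the action is
\[
\frac\beta2\int_0^\beta G^p-\frac12\sum_n(a_n-1-\log a_n),\qquad a_n=(\mu\omega_n^2+z_0)\hat G_n>0,
\]
and the constraint is $\sum_n\hat G_n=\beta$. Varying two Fourier modes at a time gives Eq.~\eqref{eq:SD}. Subtracting the equation for $n=0$,
\begin{equation}\label{eq:SD2}
\frac1{\hat G_n}-\frac1{\hat G_0}=\mu\omega_n^2+p\int_0^\beta(1-\cos\omega_n\tau)\,G^{p-1}d\tau .
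\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Eq.~\eqref{eq:SD2} gives $0<\hat G_n\le1/\mu\omega_n^2$ for $n\ne0$. Summing over $n$ gives the bounds on $\rho=\hat G_0/\beta$.

Let $G,G'$ be two maximizers, and put $d_n=\hat G_n-\hat G_n'$ and $X=\sum_nd_n^2/(\hat G_n\hat G_n')$. Subtract the two copies of Eq.~\eqref{eq:SD}, multiply by $d_n$ and sum. Since $\sum d_n=0$, Parseval's identity gives $X\le p(p-1)\sum d_n^2$. On the other hand,
\[
\sum_{n\ne0}d_n^2\le\frac{\beta^4X}{16\pi^4\mu^2},\qquad d_0^2=\Big(\sum_{n\ne0}d_n\Big)^2\le\frac{\beta^4X}{720\mu^2}.
\]
Hence $X\le p(p-1)\beta^4X/(492\mu^2)$, which forces $X=0$ under the stated condition.

Finally, put $g_n=\hat G_n/\beta$ and $g(v)=\sum g_ne^{2\pi inv}$. For $n\neq0$, Eq.~\eqref{eq:SD2} reads
\[
g_n=\Big[\frac{4\pi^2n^2\mu}\beta+\frac1{g_0}+p\beta^2\int_0^1(1-\cos2\pi nv)\,g(v)^{p-1}dv\Big]^{-1},\qquad g_0=1-\sum_{n\ne0}g_n .
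\]
Restrict to $\beta\le2b_s$, $g_n\ge0$ and $\sum_{n\ne0}g_n\le1/4$. There the right side is an $O(1/\mu)$-Lipschitz map of $(\beta,(g_n)_{n\ne0})$ into $\ell^1$. So for large $\mu$, the function $\rho(\beta)=1-O(1/\mu)$ is $O(1/\mu)$-Lipschitz. The claims about $b=\beta\rho^{p/2}$ follow.
\end{proof}

\subsection{Validity of the annealed approximation}

The overlap of a loop with a fixed vector is almost constant in imaginary time. This strengthens an observation of Bray and Moore \cite{BM}; the proof uses the method of Davies \cite{Da}.

\begin{lemma}\label{lem:flat}
For the Gibbs loop measure of any bounded potential, any $\|v\|\le1$, any $\tau$ and any real $\lambda$,
\[
\big\langle e^{\lambda N(v,\,x(\tau)-x(0))}\big\rangle\le e^{N\beta\lambda^2/2\mu}.
\]
Hence $\langle(v,x(\tau)-x(0))^2\rangle\le C/N$, and $\beta^{-1}\int|(v,x(\tau)-x(0))|d\tau$ exceeds $a$ with probability at most $2e^{-N\mu a^2/2\beta}$.
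\end{lemma}

\begin{proof}
Let $H$ denote the Hamiltonian with this potential, and let $f=\lambda v\cdot\sigma$. The operator $H_f=e^{-f}He^{f}$ is $H-|\nabla f|^2/2\mu$ plus a skew-adjoint first-order operator, and $|\nabla f|^2\le\lambda^2N$. The Trotter formula and H\"older's inequality for Schatten norms give
\[
\|e^{-\tau H_f}\|_{\beta/\tau}\le e^{N\tau\lambda^2/2\mu}Z^{\tau/\beta}.
\]
The average in question is $Z^{-1}\Tr e^{-\tau H_f}e^{-(\beta-\tau)H}$, so one more use of H\"older's inequality bounds it. The consequences follow from Jensen's and Markov's inequalities.
\end{proof}

\begin{lemma}\label{lem:contig}
If $b_+<b_s$, then $Z\ge e^{-\delta N}\E Z$ is exponentially likely for every $\delta>0$. Consequently, let a property of $(V,x)$ be exponentially likely under $\Pp$. Then for exponentially likely $V$, it has Gibbs probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
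We compare with the classical model for the centroid. Let $x$ have law $\Pa$, and define the tensors
\[
X_1=\sqrt N\int_0^\beta\big(x(\tau)/\sqrt N\big)^{\otimes p}d\tau,\qquad X_2=\sqrt N\,\beta\,\big(y/\sqrt N\big)^{\otimes p}.
\]
Observe $-\sqrt{t_1}X_1$ and $-\sqrt{t_2}X_2$ in independent standard Gaussian noise. Let $Nf(t_1,t_2)$ be the relative entropy of the observations with respect to pure noise. We use two known facts about Gaussian channels \cite{GSV,PP}: $f$ is jointly convex, and $\partial_if=\E\,|\E[X_i\mid\text{observations}]|^2/2N$.

At $(1,0)$ the observation is the planted disorder and the posterior is $\langle\cdot\rangle$. With two independent Gibbs loops $x,x'$,
\[
\partial_1f-\partial_2f=\tfrac12\,\E_{\rm pl}\Big\langle\iint(x(\tau),x'(\tau'))^p-\beta^2(y,y')^p\Big\rangle=O(N^{-1/2}),
\]
by Lemma~\ref{lem:flat} applied to each loop in turn. Convexity gives $f(1,0)\le f(0,1)+o(1)$.

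Given $\|y\|$, the observation at $(0,1)$ is the classical planted model at inverse temperature $b'=\beta\|y\|^p$. Its relative entropy is increasing in $b'$ and at most $Nb'^2/2$. We claim it is $o(N)$ for $b'<b_s$. Indeed, the classical free energy is annealed there \cite{Ta,Ch}, so the likelihood ratio $\Lambda$ is $e^{o(N)}$ in probability under pure noise. Suppose the relative entropy exceeded $2\delta N$ along a subsequence. Gaussian concentration would give the event $\{\Lambda\le e^{\delta N}\}$ planted probability at most $e^{-cN}$. Then $\{e^{-cN/2}\le\Lambda\le e^{\delta N}\}$ would be exponentially unlikely under pure noise, a contradiction.

Since $b_+<b_s$, Proposition~\ref{prop:ldp} and convexity of relative entropy now give $f(0,1)\to0$. Therefore $\E_{\rm pl}\log(Z/\E Z)=Nf(1,0)=o(N)$. For each $\delta>0$, the event $\{1/4\le Z/\E Z\le e^{\delta N}\}$ then has planted probability at least $1/2$ for large $N$, and so has unplanted probability at least $e^{-\delta N}/2$. As $\log Z$ is $\beta\sqrt N$-Lipschitz in $g$ and $\delta$ is arbitrary, Gaussian concentration proves the first claim. The second follows from
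\[
\E\langle1_A\rangle\le\mathbb P(Z<e^{-\delta N}\E Z)+e^{\delta N}\Pp(A)
\]
and Markov's inequality.
\end{proof}

\section{Real-time dynamics and the ergodic phase}\label{sec:erg}

\subsection{Late-time limit of a saddle point}

We now finish the proof of Theorem~\ref{thm:saddle}. Fix $G\in\cM$. Since $G(\beta-\tau)=G(\tau)$, the measure $\tilde\nu=e^{-\beta\omega/2}\nu_G$ is even. For $\operatorname{Re}\lambda>0$ define
\[
k_\lambda(\omega)=\frac{\sinh(\beta\omega/2)}{\beta\omega/2}\,\frac{\lambda^2}{\lambda^2+\omega^2},\qquad
F(\lambda)=\int k_\lambda\,d\tilde\nu,\qquad M(\lambda)=p\int k_\lambda\,d\tilde\nu^{*(p-1)} .
\]
Direct integration gives $\hat G_n=\beta(\rho-F(\omega_n))$ for $n\ge1$. Eq.~\eqref{eq:SD2} becomes
\begin{equation}\label{eq:MCT}
F=\rho\,(\rho-F)\,(\beta\mu\lambda^2+\beta^2M)
\end{equation}
at $\lambda=\omega_n$. The difference of the two sides is analytic and polynomially bounded on $\operatorname{Re}\lambda\ge1$. Its zeros violate the Blaschke condition, so Eq.~\eqref{eq:MCT} holds for all $\operatorname{Re}\lambda>0$.

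The following inequality replaces the Jensen inequality available in the classical model. It is proved in App.~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
For $\lambda>0$ and real $\omega,\omega'$, we have $k_\lambda(\omega+\omega')+k_\lambda(\omega-\omega')\ge2k_\lambda(\omega)k_\lambda(\omega')$.
\end{lemma}

Since $\tilde\nu$ is even, induction gives $M\ge pF^{p-1}$ for $\lambda>0$. By Eq.~\eqref{eq:MCT}, every value $s=F(\lambda)/\rho$ then satisfies $pb^2s^{p-2}(1-s)<1$. Let $q=\nu_G(\{0\})$. As $\lambda$ runs over $(0,\infty)$, the ratio $F/\rho$ increases continuously from $q/\rho$ to $1$. It cannot take the value $s(b)$, so
\begin{equation}\label{eq:lower}
b\ge b_d\quad\Longrightarrow\quad q\ge\rho\,s(b).
\end{equation}
Letting $\lambda\downarrow0$ in Eq.~\eqref{eq:MCT} gives
\begin{equation}\label{eq:atom}
q=p\beta^2\rho\,(\rho-q)\,\tilde\nu^{*(p-1)}(\{0\}).
\end{equation}

Next take $\lambda=a+i\omega$ with $\omega\ne0$ and $a\downarrow0$. Up to constants, $\operatorname{Re}(F/\lambda)$ and $\operatorname{Re}(M/\lambda)$ are the Poisson integrals of $\tilde\nu$ and $\tilde\nu^{*(p-1)}$, each weighted by $\sinh(\beta\omega/2)/(\beta\omega/2)$. If the first tends to infinity, Eq.~\eqref{eq:MCT} forces $\beta\mu\lambda^2+\beta^2M\to-1/\rho$. Then $M$ has a finite real limit, so the second tends to zero. There are two cases.

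\begin{itemize}
\item Suppose $q>0$. Then $\tilde\nu^{*(p-1)}\ge q^{p-2}\tilde\nu$, so the first Poisson integral tends to infinity at no $\omega\ne0$. The singular part of a measure is carried by the points where it does, so $\nu_G-q\delta_0$ is absolutely continuous. Thus $C_G(t)\to q$. Moreover, Eq.~\eqref{eq:atom} now says that $q/\rho$ is a root of $pb^2s^{p-2}(1-s)=1$. Hence $b\ge b_d$, and $q=\rho\,s(b)$ by Eq.~\eqref{eq:lower}.
\item Suppose $q=0$. Then $b<b_d$ by Eq.~\eqref{eq:lower}. Assume $\tilde\nu$ has atoms at $\pm\omega$. For odd $p$, the measure $\tilde\nu^{*(p-1)}$ has an atom at zero, contradicting Eq.~\eqref{eq:atom}. For even $p$ it has an atom at $\omega$, so both Poisson integrals diverge there, which is impossible. So $\nu_G$ has no atoms, and Wiener's theorem gives $T^{-1}\int_0^T|C_G|^2\to0$.
\end{itemize}

This proves Theorem~\ref{thm:saddle}. Since $F(\omega_n)\ge q$, we also obtain a bound that will be needed below:
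\begin{equation}\label{eq:modes}
\hat G_n\le(1-s(b))\,\hat G_0\qquad(n\ne0,\ b\ge b_d).
\end{equation}

\subsection{Evaluation of the autocorrelation function}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
The statement about $Z$ follows from Lemma~\ref{lem:contig} and Markov's inequality. Expanding in eigenstates gives a probability measure $\nu_N$ with
\[
C_N(t)=\int e^{-i\omega t}d\nu_N,\qquad\langle Q_x(\tau,0)\rangle=\int e^{-\omega\tau}d\nu_N .
\]
By Proposition~\ref{prop:ldp} and Lemma~\ref{lem:contig}, the second function approaches the closed convex hull of $\cM$, which is compact. Convergence of these Laplace transforms implies weak convergence of the measures. Indeed, the continuity theorem applies to $e^{-\beta\omega/2}\nu_N$, so $\nu_N$ converges vaguely, and the limit has mass one. This proves the statement about $C_N$. It also shows that $G\mapsto\nu_G$ is weakly continuous.

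For $T\ge T_0$ we have $D_T(\Gamma,0)\le\int\min(1,4/\omega^2T_0^2)\,d\nu_N$. If $b_+<b_d$, no $\nu_G$ has an atom at zero. By Dini's theorem, the same integral against $\nu_G$ tends to zero as $T_0\to\infty$, uniformly on $\cM$. This proves the last claim.
\end{proof}

\section{The blocks of the non-ergodic phase}\label{sec:blocks}

We first find a local minimum of $V$ near a typical loop. We then define $\Gamma_u$ as the Gibbs state confined to a band around the minimum $u$. At small mass we cannot assume that these states have disjoint supports in configuration space. We separate them instead by measuring time-averaged spins.

\subsection{The TAP state of a typical loop}\label{sec:exist}

\begin{lemma}\label{lem:exist}
Suppose $b_->b_d$, and let $a>0$. Under $\Pp$ it is exponentially likely that there are $G\in\cM$ and a local minimum $u$ of $V$ with
\[
|V(u)/N+E(b(G))|\le a,\qquad\sup_\tau\big|(u,x(\tau))-\sqrt{q(G)}\big|\le a .
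\]
\end{lemma}

\begin{proof}
Let $e_n$ be the real orthonormal Fourier basis of $L^2[0,\beta]$, and fix $a'>0$. Recall that $\hat G_n\le1/\mu\omega_n^2$. If $n_0$ is large and $Q_x$ is close enough to some $G\in\cM$, then orthonormalizing the Fourier modes of $x$ gives vectors with $(v_n,v_m)=\delta_{nm}$ and
\[
\sup_\tau\Big\|x(\tau)-\sum_{|n|\le n_0}\hat G_n^{1/2}e_n(\tau)v_n\Big\|\le a' .
\]
Slice $S$ by the coordinates $t_n=(v_n,\sigma)$, and put $r_t=\sum_n\hat G_n^{1/2}t_ne_n$. Note that $\|r_t\|_\infty\le|t|$. On a slice, the planted term in Eq.~\eqref{eq:plant} is $-N\int r_t^p+O(a'N)$.

On the same slice, $V'$ is a spherical spin glass with covariance $N\xi(R)$, where $\xi(R)=(|t|^2+(1-|t|^2)R)^p$. The linear part of $\xi$ acts as an external field. When $\xi''(1)<\xi'(1)$, the minimum of such a model is $-N\sqrt{\xi'(1)}+o(N)$ \cite{BCNS}. Here the condition reads $|t|^2>s_d$. The bound $\sup|\nabla V'|\le C\sqrt N$ is exponentially likely \cite[Prop.~2.7]{EMS}. By Gaussian concentration on a finite net of slices, it is therefore exponentially likely that the minimum of $V$ on each slice near $t^*=(\sqrt s,0,\dots,0)$ is $-Ne(t)+O(a'N)$. Here $s=s(b(G))$, the nonzero entry of $t^*$ is $t_0$, and
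\[
e(t)=\int_0^\beta r_t^p\,d\tau+\sqrt{p(1-|t|^2)} .
\]

At $t^*$ we have $r_t\equiv\sqrt{q(G)}$, $e=E(b(G))$ and $\nabla e=0$. The Hessian is diagonal. Up to the factor $\sqrt{p/(1-s)}$, its entries are
\[
(p-1)-\frac1{1-s}\quad(n=0),\qquad(p-1)\frac{\hat G_n}{\hat G_0}-1\quad(n\ne0).
\]
By Eq.~\eqref{eq:modes} and $s>s_d$, these are negative, uniformly in $n$ and $G$. The third derivatives of $e$ near $t^*$ are bounded uniformly in $n_0$. So $e\le E(b(G))-ca^2$ on the sphere $|t-t^*|=a/2$ when $a$ is small. Taking $a'\ll a^2$, the minimum of $V$ over $|t-t^*|\le a/2$ is attained in the interior, at a point with the stated properties.
\end{proof}

If $b_->b_s$, these minima have $\Sigma<0$, so without planting they are exponentially unlikely to exist \cite{ABC}. Markov's inequality then gives $Z\le e^{-cN}\E Z$ with high probability, as claimed after Theorem~\ref{thm:erg}.

\subsection{Effective action of a TAP state}

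From now on, assume the hypothesis of Theorem~\ref{thm:blocks}. Fix $\delta_0>0$ with $[b_--\delta_0,b_++\delta_0]\subset(b_d,\min(b_s,\beta))$. For $\delta\le\delta_0$ put $\mathcal J=[b_--\delta,b_++\delta]$. We consider local minima $u$ with $V(u)=-NE(b_u)$ and $b_u\in\mathcal J$. Set
\[
\rho_u=(b_u/\beta)^{2/p},\qquad q_u=\rho_us(b_u),\qquad m_u=\sqrt{q_u}\,u .
\]
For loops $x^1,\dots,x^k$, write $r_j(\tau)=(u,x^j(\tau))$, $R_{jl}=(x^j(\tau),x^l(\tau'))$ and $P_{jl}=r_j(\tau)r_l(\tau')$.

\begin{lemma}\label{lem:KR}
For fixed $k$, uniformly over the loops and over measurable functions $f(u,b)\ge0$,
\[
\E\sum_uf(u,b_u)\,e^{-\sum_jU(x^j)}\le e^{o(N)}\int_{\mathcal J}db\int_Sdu\,f(u,b)\,e^{N(\Sigma(b)+\Xi)},
\]
where $du$ is the uniform probability measure and
\[
\Xi=E(b)\sum_j\int r_j^p+\frac12\sum_{j,l}\iint\Big[R_{jl}^p-P_{jl}^p-pP_{jl}^{p-1}(R_{jl}-P_{jl})\Big].
\]
\end{lemma}

\begin{proof}
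Apply the Kac--Rice formula. By Gaussian regression, $e^{N\Xi}$ is the conditional mean of $e^{-\sum U}$ given $V(u)=-NE(b)$ and $\nabla V(u)=0$. Under this conditioning, the Hessian at $u$ is a shifted GOE matrix \cite{ABC}. Tilting by $e^{-\sum U}$ adds a deterministic matrix of trace norm at most $k\beta p(p-1)$.

Bound $\log|\det|$ by $\sum_i\log\max(|\lambda_i|,a)$, where the $\lambda_i$ are the eigenvalues. The added matrix changes this sum by $O(1/a)$, and the sum is $O(1/a)$-Lipschitz in the underlying standard Gaussians. The semicircle law, followed by $a\downarrow0$, therefore bounds the expected determinant by its untilted exponential rate. With the remaining Kac--Rice factors, this rate gives $\Sigma(b)$ \cite{ABC}.
\end{proof}

Take $k=1$ and a loop with $\rho(Q_x)=\rho'$. Suppose $r_1(\tau)$ is within $O(\kappa_2)$ in $L^1$ of its mean $r=(u,y)$, where $\kappa_2$ is small. Under $du$, the density of $r$ is proportional to $(1-r^2/\rho')^{(N-3)/2}$. The term $\frac12\iint Q_x^p$ in $\Xi$ turns $\cW$ into $\E Z\cdot\Pa$. What remains is the exponent $\Sigma(b)+\chi_b(r,\rho')+O(\kappa_2)$, where
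\begin{equation}
\chi_b(r,\rho')=\frac12\log\Big(1-\frac{r^2}{\rho'}\Big)+\beta E(b)r^p-\frac{\beta^2}2\big[r^{2p}+pr^{2p-2}(\rho'-r^2)\big].
\end{equation}

\begin{lemma}\label{lem:max}
There is an $\eta>0$, independent of $\delta$, with the following property. Let $b\in\mathcal J$, $\rho=(b/\beta)^{2/p}$ and $q=\rho\,s(b)$. For $|r-\sqrt q|\le3\eta$ and $\rho'>r^2$, we have $\Sigma(b)+\chi_b(r,\rho')\le0$, with equality only at $(\sqrt q,\rho)$.
\end{lemma}

\begin{proof}
The function $\chi_b$ is strictly concave in $\rho'$. At $r=\sqrt q$ its maximum is at $\rho'=\rho$, by the equation for $s(b)$. So for small $\eta$, the maximizing $\rho'$ has $s':=r^2/\rho'>s_d$, and it suffices to consider that region.

At fixed $s'$, the function $\chi_b$ is a concave quadratic in $b'=\beta\rho'^{\,p/2}$, with maximum
\[
h(s')=\frac12\log(1-s')+\frac{E(b)^2s'}{2(s'+p(1-s'))}.
\]
The derivative $h'(s')$ has the sign of $E(b)-(s'+p(1-s'))/\sqrt{p(1-s')}$, which is decreasing on $(s_d,1)$. So on that interval $h$ has a unique maximum, at $s'=s(b)$. There the optimal $b'$ is $b$, and $h=-\Sigma(b)$ by Eq.~\eqref{eq:Sigma}.
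\end{proof}

\paragraph{The blocks.}
Let $\cU_0$ be a maximal $d$-separated subset, in the norm $\|\cdot\|$, of the local minima under consideration. On the exponentially likely event $\sup|\nabla V|\le C\sqrt N$, the map $u\mapsto\sqrt{q_u}$ is Lipschitz. Choose $d>0$ so that $\|u-u'\|\le d$ implies $\|u-u'\|+|\sqrt{q_u}-\sqrt{q_{u'}}|\le\eta/2$. For $u\in\cU_0$ define
\begin{equation}
H_u=H+W_u,\qquad W_u(\sigma)=\frac{2N}{\beta}\big(\Sigma(b_d)+1\big)\,1\big\{|(u,\sigma)-\sqrt{q_u}|>\eta\big\},
\end{equation}
and
\[
K_u=Z^{-1/2}e^{-\beta H_u/2},\qquad w_u=\Tr K_u^2,\qquad\Gamma_u=K_u^2/w_u .
\]
Let $\langle\cdot\rangle_u$ be the Gibbs loop measure of $H_u$. All statements below hold with probability tending to one.

By Markov's inequality, $|\cU_0|\le e^{N(\Sigma(b_-)+\zeta)}$ and $|\cU_0|\le e^{N\Sigma(b_d)}$ when $\delta$ is small. By Lemmas~\ref{lem:contig} and~\ref{lem:exist}, with Gibbs probability $1-e^{-cN}$ some $W_u$ vanishes along the whole loop. Therefore $\sum_{\cU_0}w_u\ge1-e^{-cN}$.

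We will use parameters $\kappa\gg\kappa_1\gg\kappa_2$, chosen in that order after $\eta$, $d$ and $\delta$. Call a loop \emph{flat} for $u$ if $\beta^{-1}\int|(u,x(\tau)-x(0))|d\tau\le\kappa_2$. Call it \emph{typical} for $u$ if it is flat and
\[
|(u,x(0))-\sqrt{q_u}|\le\kappa_1,\qquad|\rho(Q_x)-\rho_u|\le\kappa_1,\qquad\operatorname{dist}(Q_x,\cM)\le\kappa_1 .
\]

\begin{lemma}\label{lem:good}
There is a set $\cU\subset\cU_0$ with $\sum_{\cU}w_u\ge1-e^{-cN}$ such that $\langle1\{\text{not typical}\}\rangle_u\le e^{-cN}$ for every $u\in\cU$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, non-flat loops have exponentially small probability for each $u$. A flat loop with $|(u,x(0))-\sqrt{q_u}|>2\eta$ spends at least half its time where $W_u\ne0$. Such loops contribute at most $|\cU_0|e^{-N(\Sigma(b_d)+1)}\le e^{-N}$ to $\sum w_u$.

For the remaining flat atypical loops, drop $W_u$ and use Lemma~\ref{lem:KR}. Either $(r,\rho')$ is bounded away from $(\sqrt{q_u},\rho_u)$, and Lemma~\ref{lem:max} gives a negative exponent, or $Q_x$ is far from $\cM$, and Proposition~\ref{prop:ldp} gives one. Their expected contribution to $Z\sum w_u$ is thus at most $e^{-cN}\E Z$, once $\kappa_2$ is small. By Markov's inequality and Lemma~\ref{lem:contig},
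\[
\sum_uw_u\langle1\{\text{flat, not typical}\}\rangle_u\le e^{-2c'N}.
\]
Discard those $u$ for which the average exceeds $e^{-c'N}$.
\end{proof}

\subsection{Dynamics within a block}

We work in the Hilbert--Schmidt space, with norm $\|\cdot\|_2$. For an $N$-tuple of operators we set $\|Y\|_2^2=N^{-1}\sum_i\|Y_i\|_2^2$. Let $L=[H,\cdot\,]$ and $L_u=[H_u,\cdot\,]$, which are self-adjoint. Fix $u\in\cU$, and write $Y\simeq Y'$ when $\|Y-Y'\|_2\le e^{-cN}\sqrt{w_u}$.

A typical loop has $W_u(x(0))=0$, so $W_uK_u\simeq0$. Hence $LK_u=-[W_u,K_u]\simeq0$, and
\begin{equation}\label{eq:stat}
\|e^{itL}K_u-K_u\|_2\le|t|\,e^{-cN}\sqrt{w_u}.
\end{equation}
This proves (ii).

Next let $Y$ be a multiplication operator bounded by $2\sqrt N$. For $0\le\tau\le\beta/2$ put
\[
\Phi(\tau)=e^{-\tau L_u}(YK_u)=Z^{-1/2}e^{-\tau H_u}Ye^{-(\beta/2-\tau)H_u}.
\]
We have $\|W_u\Phi(\tau)\|_2^2=w_u\langle W_u(x(0))^2Y(x(\tau))Y(x(-\tau))\rangle_u$, and similarly for $\Phi(\tau)W_u$. So $(L-L_u)\Phi(\tau)\simeq0$. Let $f$ be supported in $[-1,1]$ with $|f|\le1$. Differentiating $f(L)e^{\tau L}\Phi(\tau)$ in $\tau$ gives
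\begin{equation}\label{eq:inter}
f(L)\,e^{-\tau L_u}(YK_u)\simeq f(L)\,e^{-\tau L}(YK_u).
\end{equation}
Thus imaginary-time information about the block controls the true dynamics at low frequency.

To use this, we choose a filter $\varphi(\omega)=\sum_ja_je^{-\tau_j\omega}$, with finitely many $\tau_j\in(0,\beta/2)$ and real $a_j$, such that
\begin{equation}\label{eq:filter}
\varphi(0)=1,\qquad\int\varphi^2\,d\nu_G\le q(G)+\kappa^2\quad\text{for all }G\in\cM .
\end{equation}
Such a filter exists. A narrow continuous bump function satisfies Eq.~\eqref{eq:filter} with room to spare, by Dini's theorem. The functions $e^{-\tau\omega}/(1+e^{-\beta\omega/2})$ span a dense subspace of $C_0(\R)$, by the Hahn--Banach theorem and uniqueness of Laplace transforms. Since $\int(1+e^{-\beta\omega/2})^2d\nu_G\le4$, we can approximate the bump in $L^2(\nu_G)$ uniformly in $G$.

By Lemma~\ref{lem:good}, for $\kappa_1$ small and $N$ large,
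\begin{equation}\label{eq:euclid}
\frac1{w_u}\big\|\varphi(L_u)\big((\sigma-m_u)K_u\big)\big\|_2^2
=\sum_{j,l}a_ja_l\langle Q_x(0,\tau_j+\tau_l)\rangle_u-2\langle(m_u,x(0))\rangle_u+q_u\le2\kappa^2 .
\end{equation}
Choose $\omega_*\le1$ with $\varphi\ge1/2$ on $[-\omega_*,\omega_*]$. Eqs.~\eqref{eq:inter} and~\eqref{eq:euclid} give
\begin{equation}\label{eq:low}
\big\|1\{|L|\le\omega_*\}\big((\sigma-m_u)K_u\big)\big\|_2\le3\kappa\sqrt{w_u}.
\end{equation}
By Eq.~\eqref{eq:stat}, for $T\le e^{cN}$ we have $(\bar\sigma_T-m_u)K_u\simeq T^{-1}\int_0^Te^{itL}((\sigma-m_u)K_u)\,dt$. Time averaging reduces the components with $|L|>\omega_*$ by a factor $2/\omega_*T$. For a suitable $T_0$, therefore,
\begin{equation}\label{eq:ergodic}
\|(\bar\sigma_T-m_u)K_u\|_2\le4\kappa\sqrt{w_u}\qquad(T_0\le T\le e^{cN}).
\end{equation}
This proves (iii).

\subsection{Orthogonality and completeness of the blocks}

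\paragraph{The measurement.}
Let $f(\omega)=(1-N^4|\omega|)_+$, the Fourier transform of a probability density $\check f$. Define the observables $A_i=\int\check f(t)\sigma_i(t)\,dt$. They are self-adjoint, bounded by $\sqrt N$, and independent of $u$. By Eq.~\eqref{eq:stat},
\[
A_iK_u\simeq f(L)(\sigma_iK_u),\qquad K_uA_i\simeq f(L)(K_u\sigma_i).
\]
Since $K_u\sigma_i=e^{-\beta L_u/2}(\sigma_iK_u)$, Eq.~\eqref{eq:inter} gives
\begin{equation}\label{eq:comm}
\|[A_i,K_u]\|_2\le CN^{-7/2}\sqrt{w_u}.
\end{equation}
So each $A_i$ nearly commutes with every block state, although the $A_i$ need not commute with one another.

Measure $A_1,\dots,A_N$ in turn, with Kraus operators $(2\pi\kappa^2)^{-1/4}\exp(-(z_i-A_i)^2/4\kappa^2)$ and outcomes $z_i\in\R$. Averaged over its outcome, step $i$ conjugates the state by $e^{i\theta A_i}$, with $\theta$ Gaussian of variance $1/4\kappa^2$. By Eq.~\eqref{eq:comm}, if the initial state is $\Gamma_u$, the averaged state before each step is within $CN^{-5/2}/\kappa$ of $\Gamma_u$ in trace norm. Hence, by Eq.~\eqref{eq:low}, the mean of $\|z-m_u\|^2$ is
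\[
\kappa^2+\frac1N\sum_i\Tr\Gamma_u(A_i-m_{u,i})^2+o(1)\le11\kappa^2 .
\]
The vectors $m_u$ are separated by $d_*:=d\min\sqrt{q_u}$, which is bounded below independently of $\kappa$ and $\delta$. Report the $u\in\cU$ whose $m_u$ is nearest to $z$. This defines positive operators $B_u$ with $\sum_uB_u=1$ and
\begin{equation}\label{eq:decode}
\Tr\Gamma_uB_u\ge1-44\kappa^2/d_*^2 .
\end{equation}

\paragraph{Completeness.}
Let $K=\Gamma^{1/2}$. We claim that
\begin{equation}\label{eq:complete}
\sum_u\|B_u^{1/2}K-K_u\|_2^2\le C\kappa^2,
\end{equation}
with $C$ independent of $\kappa$. Let $|a\rangle$ and $|j\rangle$ be eigenbases of $H$ and $H_u$, with energies $E_a$ and $E_j'$. Put $\omega_{aj}=E_a-E_j'$, and define $X_u$ by
\[
\langle a|X_u|j\rangle=(1-|\omega_{aj}|)_+\langle a|j\rangle .
\]
It is an average of the unitaries $e^{iHt}e^{-iH_ut}$, so it is bounded. The matrix elements of $X_uK_u-K_u$ and of $KX_u-K_u$ are at most $C|\omega_{aj}\langle a|K_u|j\rangle|=C|\langle a|W_uK_u|j\rangle|$. Thus $X_uK_u\simeq K_u\simeq KX_u$.

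Let $w=\sum w_u\ge1-e^{-cN}$, and note that $\sum_u\|B_u^{1/2}K\|_2^2=1$. By the Cauchy--Schwarz inequality, up to errors $o(w)$,
\[
\sum_u\Tr K_uB_u^{1/2}K\approx\sum_u\Tr X_uK_uB_u^{1/2}K=\sum_u\Tr K_uB_u^{1/2}KX_u\approx\sum_u\Tr K_uB_u^{1/2}K_u .
\]
Since $B_u^{1/2}\ge B_u$, the last sum is at least $(1-C\kappa^2)w$ by Eq.~\eqref{eq:decode}. The left side of Eq.~\eqref{eq:complete} is therefore at most $1+w-2(1-C\kappa^2-o(1))w$. This proves the claim, and also shows that $w\le2$.

By Eq.~\eqref{eq:complete} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
\sum_u\|KB_uK-w_u\Gamma_u\|_1\le C\kappa .
\end{equation}
Since $\Gamma=\sum_uKB_uK$, Eqs.~\eqref{eq:decode} and~\eqref{eq:trace} prove (i).

\subsection{Evaluation of the number of blocks}

\paragraph{The weights.}
We first show that two independent loops in one block have overlap close to $q_u$. Fix $v\in S$ and let $Y=(v,\sigma-m_u)$. Put $c(\tau)=\langle Y(x(0))Y(x(\tau))\rangle_u$. By Lemma~\ref{lem:flat},
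\[
w_u^{-1}\|(e^{-\tau L_u}-1)(YK_u)\|_2^2=c(2\tau)-2c(\tau)+c(0)=O(1/N).
\]
So $\varphi(L_u)$ leaves $YK_u$ unchanged up to $o(\sqrt{w_u})$, and Eq.~\eqref{eq:euclid} gives $c(0)\le3\kappa^2$. Taking $v$ on an independent loop,
\[
\big\langle|(x(\tau),x'(\tau'))-q_u|\big\rangle_u\le3\kappa\qquad\text{for all }\tau,\tau' .
\]

Now sample $k$ independent loops from $\langle\cdot\rangle_u$. With probability at least $1/2$, all are typical and $\sum_{j\ne l}\beta^{-2}\iint|R_{jl}-q_u|\le12k^2\kappa$. Hence $(Zw_u)^k$ is at most twice the $k$-loop partition function restricted to this event. Apply Lemma~\ref{lem:KR} to it. The terms of $\Xi$ with $j\ne l$ total $O(k^2\kappa)$. The remaining integral factorizes, and by Lemma~\ref{lem:max} each factor is at most $e^{N(-\Sigma(b)+O(\kappa))}\E Z$. Therefore
\[
\E\sum_{u\in\cU}(Zw_u)^k\le(\E Z)^k\exp N\big[-(k-1)\Sigma(b_++\delta)+Ck^2\kappa+o(1)\big].
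\]
Choose $\delta$ small and $k$ large in terms of $\zeta$, and then $\kappa$ small. Markov's inequality and Lemma~\ref{lem:contig} give $\max_uw_u\le e^{-N(\Sigma(b_+)-\zeta)}$. This completes (iv).

\paragraph{The least number of components.}
By Eq.~\eqref{eq:ergodic} and the adjoint of Eq.~\eqref{eq:complete},
\begin{equation}\label{eq:upper}
\sum_u\|(\bar\sigma_T-m_u)KB_u^{1/2}\|_2^2\le C\kappa^2 .
\end{equation}
So the exact decomposition $\Gamma=\sum_uKB_uK$ satisfies Eq.~\eqref{eq:count} when $\kappa$ is small, and $\cN_N(T,\epsilon)\le|\cU|$.

For the lower bound, take any decomposition as in Eq.~\eqref{eq:count}, with $n$ terms and optimal vectors $m_j'$. Its terms have the form $KR_jK$, with $R_j\ge0$ and $\sum R_j=1$. Define the probability distribution
\[
\pi(u,j)=\|B_u^{1/2}KR_j^{1/2}\|_2^2 .
\]
The identity $[\sigma,K]=L\int_0^{\beta/2}e^{-\tau L}(\sigma K)\,d\tau$ gives $\|[\bar\sigma_T,K]\|_2\le\beta/T$. For $T_0$ large, Eq.~\eqref{eq:upper} thus implies $\sum_u\|B_u^{1/2}(\bar\sigma_T-m_u)K\|_2^2\le C\kappa^2$. Writing $m_u-m_j'=(\bar\sigma_T-m_j')-(\bar\sigma_T-m_u)$, we obtain
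\[
\sum_{u,j}\pi(u,j)\,\|m_u-m_j'\|^2\le2\epsilon+C\kappa^2 .
\]
If $\epsilon$ and $\kappa^2$ are small compared with $d_*^2$, then $\|m_u-m_j'\|<d_*/2$ with $\pi$-probability at least $1/2$. For each $j$, at most one $u$ satisfies this. So some set of at most $n$ labels has $\sum\Tr KB_uK\ge1/2$, and hence $\sum w_u\ge1/4$ by Eq.~\eqref{eq:trace}. By (iv), $n\ge\frac14e^{N(\Sigma(b_+)-\zeta)}$. This proves (v) and completes the proof of Theorem~\ref{thm:blocks}. \qed

\section{Concluding remarks}\label{sec:end}

We have shown that, in the annealed regime, the TAP complexity counts the ergodic components of the thermal state under unitary evolution. Quantum fluctuations enter the criterion and the count only through the replacement of $\beta$ by $b=\beta\rho^{p/2}$. The quantity $\cN_N$ makes sense for any quantum spin system, so it offers one answer to the question raised in Ref.~\cite{W} of defining complexity without a classical limit.

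Several questions remain. Ergodicity of a block is weaker than random-matrix statistics, and our errors are far too large to resolve the ramp. The spectral form factor also involves TAP states that carry no equilibrium weight, which we do not count. Our results do not cover the replica-symmetry-broken phase, or the part of the low-temperature paramagnet where the annealed approximation fails. Finally, we have not determined the set on which $b_-<b_+$, or the behavior beyond the time $e^{cN}$.

\appendix

\section{Large deviations of the loop kernel}\label{app:ldp}

Let $\overline{\cW}_\beta$ be $\cW$ normalized to a probability measure, and put $I(Q)=\mathrm{KL}(\gamma_Q|\gamma_{Q_0})$. We show that under $\overline{\cW}_\beta$ the kernel obeys a large deviation principle with rate $I$, restricted to kernels with unit diagonal. Proposition~\ref{prop:ldp} then follows from Varadhan's lemma.

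\paragraph{Tightness and change of duration.}
Let $p_t$ be the heat kernel on $S$. By the Li--Yau inequality \cite{LY}, $t^{N/2}p_t(\sigma,\sigma')$ is nondecreasing in $t$. So on an arc of length $h\le\beta/2$, the loop has density at most $2^{N/2}$ with respect to stationary Brownian motion. For Brownian motion, $(x(0),x(t))$ has drift at most $1/2\mu$ in absolute value and quadratic variation at most $t/\mu N$. Hence
\[
\overline{\cW}_\beta\Big(\sup_{t\le h}\,[1-Q_x(0,t)]>\frac h{2\mu}+a\Big)\le2^{N/2}e^{-N\mu a^2/2h}.
\]
This gives exponential tightness. It therefore suffices to prove the large deviation bounds for the restriction of $Q_x$ to a grid of $n$ equally spaced times, for every $n$. The Li--Yau inequality also gives, for grid events $A$,
\begin{equation}\label{eq:LY}
\overline{\cW}_{\beta_1}(A)\le(\beta_2/\beta_1)^{nN/2}\,\overline{\cW}_{\beta_2}(A)\qquad(\beta_1\le\beta_2).
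\end{equation}

\paragraph{Comparison with Gaussian loops.}
Let $X$ be a loop in $\R^N$ with independent coordinates of law $\gamma_{Q_0}$. Its kernel $Q_X$ obeys a large deviation principle with good rate $I$. On finite grids this is Cram\'er's theorem for Wishart matrices, and Fernique's theorem in a H\"older norm gives exponential tightness.

The law of $X$ is the Euclidean Brownian loop measure with a radial weight. By the skew-product decomposition, given the radial path, $X/\|X\|$ is a spherical loop of duration $\beta'=\int_0^\beta\|X\|^{-2}d\tau$, run with the clock $\int_0^\tau\|X\|^{-2}$. Suppose $\|X\|^2=1+O(\epsilon)$ uniformly. Then the grid kernel of this spherical loop differs from that of $Q_X$ by $O(\epsilon)$ plus the modulus of continuity of $Q_X$ at scale $O(\epsilon)$.

For the lower bound, let $Q$ have unit diagonal and $I(Q)<\infty$. Consider the event $\|Q_X-(Q+\epsilon)\|_\infty<\epsilon/2$, where $\epsilon$ denotes a constant kernel. Its probability is at least $e^{-N(I(Q+\epsilon)+o(1))}$, and on it $\beta-O(\epsilon)\le\beta'<\beta$. Apply Eq.~\eqref{eq:LY} and let $\epsilon\downarrow0$, noting that $I(Q+\epsilon)\to I(Q)$.

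For the upper bound, consider the radial event $\mathcal R=\{\sup_\tau|\|X\|^2-1+\epsilon|<\epsilon/2\}$. Its probability is at least $e^{-N(I(Q_0-\epsilon)+o(1))}$, and $I(Q_0-\epsilon)\to0$. On $\mathcal R$ we have $\beta<\beta'\le\beta+O(\epsilon)$. By Eq.~\eqref{eq:LY},
\[
\mathbb P(\mathcal R)\,\overline{\cW}_\beta(A)\le e^{Cn\epsilon N}\,\mathbb P\big(\mathcal R,\ \text{the spherical loop lies in }A\big).
\]
Apply the upper bound for $Q_X$ and let $\epsilon\downarrow0$, using the goodness of $I$. \qed

\section{Time translation invariance of the maximizers}\label{app:tti}

We combine reflection with unique continuation, in the spirit of Lopes \cite{Lo}.

\paragraph{Analyticity.}
By the Feldman--H\'ajek theorem, $I(Q)<\infty$ means that $Q=Q_0^{1/2}(1+A)Q_0^{1/2}$, with $A$ symmetric Hilbert--Schmidt and $1+A$ positive and invertible. Then $I=\frac12\Tr[A-\log(1+A)]$. The map $A\mapsto Q-Q_0$ is compact and linear into the continuous kernels. The diagonal constraint defines a closed subspace $\mathcal H$ of such $A$.

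On its open domain in $\mathcal H$, the action is real analytic. Its Hessian is a negative definite coercive form plus a compact one. Rotations $R_\theta$ of the circle act orthogonally on $\mathcal H$ and preserve the action. Let $\Pi_n$ project onto the rotation frequencies of modulus at most $n$. Since $\Pi_n\to1$ strongly, the Hessian at a maximizer $A$ is invertible on $\ker\Pi_n$ for large $n$.

By the analytic implicit function theorem, all critical points near $A$ lie on the graph of an analytic map over $\Pi_n\mathcal H$. The $R_\theta A$ are critical points, and $\Pi_nR_\theta A$ is a trigonometric polynomial in $\theta$. Hence $\theta\mapsto Q(\tau+\theta,\tau'+\theta)$ is real analytic. In particular, two maximizers that agree on $[0,\beta/2]^2$ agree everywhere.

\paragraph{Reflection.}
Let $Q$ be a maximizer and let $X$ be a real process with law $\gamma_Q$. Cut the circle at two antipodal points. Let $X_+,X_-$ be the restrictions to the two closed halves and $X_\partial$ the two boundary values. Since $\gamma_{Q_0}$ is a Markov field, the chain rule gives
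\[
I(Q)=I_++I_--I_\partial+\mathrm{MI}(X_+;X_-\mid X_\partial).
\]
Here $I_\pm,I_\partial$ are the relative entropies of the marginals. The conditional mutual information is $-\frac12\sum_k\log(1-c_k^2)$, where the $c_k$ are the canonical correlations of the two halves given $X_\partial$.

Adjoin independent standard Gaussians $Y_k$, each having correlation $\sqrt{c_k}$ with both members of the $k$th canonical pair and none with the other variables. The halves are then independent given $Y=(X_\partial,(Y_k))$. Let $Q^+$ be the covariance obtained by gluing $X_+$ to the mirror image of a copy of $X_+$ that is conditionally independent given $Y$. Define $Q^-$ in the same way. Both have unit diagonal and the same canonical correlations $c_k$. Therefore $I(Q^+)+I(Q^-)=2I(Q)$.

Let $B$ be the covariance of $\E[X\mid Y]$, and let $\varsigma=\pm1$ on the two halves. Then
\[
\mathcal A(Q^+)+\mathcal A(Q^-)-2\mathcal A(Q)=\iint\varsigma(\tau)\varsigma(\tau')B(\tau,\tau')^p\ge0,
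\]
since pointwise powers of $B$ are positive semidefinite. So $Q^+$ is also a maximizer. It agrees with $Q$ on one half, and therefore $Q=Q^+$.

Thus $Q$ is invariant under every reflection, so $Q=G(\tau-\tau')$ with $G(\beta-\tau)=G(\tau)$. Moreover, $G(\tau+\tau')=B(\tau,\tau')$ is positive semidefinite on $[0,\beta/2]^2$. By Widder's theorem \cite{Wi}, $G$ is the Laplace transform of a positive measure on $(0,\beta)$. By continuity the representation extends to $[0,\beta]$, and the measure has mass $G(0)=1$. \qed

\section{An inequality for the thermal kernel}\label{app:ineq}

Here we prove Lemma~\ref{lem:ineq}. After rescaling, $k(a)=h(a)\,t/(t+a^2)$, with $h(a)=\sinh a/a$ and $t>0$. By evenness and continuity, it suffices to treat arguments $a>a'>0$. Let $\ell(a)=\coth a-1/a$, which is positive and increasing, and put
\[
w=aa',\qquad T=t+a^2+a'^2,\qquad X=\frac{\ell(a)+\ell(a')}{a+a'},\qquad Y=\frac{\ell(a)-\ell(a')}{a-a'} .
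\]
The addition formulas give $h(a+a')=(1+wX)h(a)h(a')$ and $h(a-a')=(1-wY)h(a)h(a')$. The claim becomes
\[
P\,(tT+w^2)\ge2t\,(T^2-4w^2),\qquad P:=(1+wX)(T-2w)+(1-wY)(T+2w).
\]
Since $T\pm2w\ge t$ and $1-wY>0$, we have $P\ge t(2+wX-wY)$. Use this in the term $Pw^2$. It then suffices to show that
\[
X(T-w)^2-Y(T+w)^2+10w\ge0 .
\]
If $X>Y$, the minimum over $T$ of the left side is $10w-4w^2XY/(X-Y)$. So it is enough to prove $5(X-Y)\ge2wXY$, which also implies $X>Y$. Now
\[
5(X-Y)-2wXY=\frac{2w\,[\psi(a')-\psi(a)]}{a^2-a'^2},\qquad\psi(a):=\ell(a)^2+\frac{5\ell(a)}a .
\]
It remains to see that $\psi$ is decreasing. We compute
\begin{align*}
-a^3\sinh^3a\;\psi'(a)&=2a^3\cosh a+3a^2\sinh a+3a\cosh a\sinh^2a-8\sinh^3a\\
&=\sum_{n\text{ odd}}\Big[n(n-1)(2n-1)+\Big(\frac n4-2\Big)(3^n-3)\Big]\frac{a^n}{n!}.
\end{align*}
The bracket vanishes for $n=1,3,5,7$ and is positive for $n\ge9$. \qed

\end{document}
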